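# A Square-Root Law for Union of Intersections (UoI): Optimal Amplification of Selection and Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling is used throughout science to turn an unreliable procedure into a reliable one. Suppose that a procedure is correct with probability $2/3$ on $m$ observations. The classical argument then reaches error probability $e^{-k}$, or tolerates $k$ corrupted observations, with a sample of order $mk$. We show that unions and intersections over overlapping subsamples replace the factor $k$ by $\sqrt k$. The only assumption is that the procedure remains correct for data laws within divergence $r$ of the true one. For relative entropy, $O(m\sqrt k+k/r)$ observations suffice, and in the worst case no method can do better. Under the weaker $\chi^2$ assumption, majority voting fails to achieve this bound. A union of intersections over deleted observations still achieves it, up to a factor $\log^{3/2}(ek)$ in the first term. The bounds do not depend on the sample space, the model, or the workings of the procedure. They give quadratic improvements to Hoeffding's exponent for U-statistics, to confidence boosting in agnostic learning, and to subsample-and-aggregate for private testing.

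## 1 Introduction

A reported neural network or list of genes is a statement about all $p$ candidate features at once, and it ought to survive a few faulty measurements. A selection method usually offers much less: given $m$ observations, it classifies any one feature correctly with moderate probability. Resampling is the common way to close this gap. Bagging averages resampled fits [7], Bolasso intersects their supports [3], and stability selection thresholds their selection frequencies [16].

The Union of Intersections (UoI) framework of Bouchard et al. [6] composes two set operations, with the aim of controlling false positives and false negatives together. Its theory is preliminary and covers one variant of the Lasso at fixed sparsity, but the framework is meant to accept any base method. This raises a general question. How many observations does it take to make an *arbitrary* base method reliable, and are unions and intersections the right way to do it?

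The standard answer is to run the method on $O(k)$ disjoint blocks and take a vote [13]. With $n=O(mk)$ observations, this gives error probability $e^{-k}$ and tolerates $k$ corruptions. The same factor $k$ appears in confidence boosting for learning algorithms [10, 22] and in subsample-and-aggregate for privacy [18]. General analyses of overlapping subsamples give the same order. Hoeffding's inequality for U-statistics has an exponent linear in $n/m$ [11], as do tail bounds for subsampled ensembles [19]. The number of corruptions certified for bagging is of order $n/m$ [14]. The error bounds for stability selection rest on two disjoint halves [16, 21].

On the other hand, particular problems are known to be cheaper. In identity testing the leading term grows only by $\sqrt k$, as shown by analysis of a specific statistic [9]. Confidence has an additive cost for realizable classification [15] and for learners with suitable leave-one-out guarantees on every data set [2]. Among results for arbitrary methods, bagging gives algorithmic stability [23]. Closest to our work, Blanc and Valiant [5] show that subsampling converts robustness to a corrupted law into robustness to a corrupted sample, at a polynomial cost in sample size.

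In this paper, we determine the cost of amplification for every method whose guarantee holds on a neighborhood of the true law. For a relative entropy neighborhood of radius $r$, the worst-case answer is

$$n\asymp m\sqrt k+k/r .$$

A small margin in the base error automatically gives $r\asymp 1/m$, which recovers the classical bound. Often $r$ is far larger, because it is set by the desired accuracy while $m$ also grows with the dimension. Overlapping subsamples then behave like $(n/m)^2$ independent repetitions.

## 2 Union of Intersections for an Arbitrary Base Selector

We describe the framework for feature selection. Let $Z_1,\dots,Z_n$ be independent with law $P$ on a measurable space $\mathcal Z$, and let $S\subseteq[p]$ be the set of features to be recovered. A *base selector* $A$ is a measurable, possibly randomized, map from $\mathcal Z^m$ to subsets of $[p]$, where $m\ge2$. The case $p=1$ is hypothesis testing.

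**The Basic Framework.** A *subsample* of $I\subseteq[n]$ is an ordered list of $m$ distinct indices in $I$. Let $\pi_j(I)$ be the probability that $A$ selects $j$ on a uniformly random subsample of $I$, with the data held fixed. The majority vote on $I$ is

$$\mathrm{Maj}(I)=\{j:\pi_j(I)>1/2\}.$$

**The $UoI_{Sub}$ Algorithm.** Draw independent random subsamples $I_{ab}$ of $[n]$ and return

$$\hat S_{Sub}=\bigcup_{b=1}^{B_2}\ \bigcap_{a=1}^{B_1}A(Z_{I_{ab}}).$$

This applies the two operations of [6] to a single base selector, with no tuning by cross-validation.

**The $UoI_{Trim}$ Algorithm.** Given an integer $k\ge1$, return

$$\hat S_{Trim}=\bigcup_{|T|\le3k}\ \bigcap_{|T'|\le3k}\mathrm{Maj}\big([n]\setminus(T\cup T')\big).$$

A feature is selected if a few observations can be removed so that it wins the vote, and keeps winning whichever few are removed next. The rule is related to the resilience criterion in robust estimation [24].

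**Innovations in the Analysis.** Following Csiszár [8], we condition the sample on failure and study its relative entropy. We then use the pinning method [17, 20], in which revealing some observations makes the others nearly independent. This method also underlies [5] and the finite de Finetti theorem of [4]. We add two ideas:

1. When the conditioning event has probability $e^{-k}$, the pinning error on $m$ observations is only about $k(m/n)^2$, on any sample space.
2. Pinning may produce densities with tall spikes. Once $O(k)$ observations are deleted, in the spirit of [12], the remaining spikes can be averaged away without noticeably changing the law of a subsample.

## 3 Results

We first state the assumptions. We then give the upper bounds for the two algorithms, followed by matching lower bounds. All proofs are in the Appendix.

### 3.1 Methods

Throughout, $C$ and $c$ are positive absolute constants, and $k\ge1$ is an integer unless stated otherwise. We write $\mathrm{KL}$, $\chi^2$ and $\mathrm{TV}$ for the usual divergences, and $\mathrm{kl}$ for the relative entropy between Bernoulli laws. For a measurable kernel $h:\mathcal Z^m\to[0,1]$, let

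$$\theta(Q)=\int h\,dQ^m .$$

Let $U_I$ be the average of $h$ over all subsamples of $I$, and put $U=U_{[n]}$. For feature $j$ we use the kernel $h_j(z)=\Pr(j\in A(z)\triangle S)$, with mean $\theta_j(Q)$.

**Assumptions.** For a radius $0<r\le1$, we consider two conditions.

- **(A1)** $\theta_j(Q)\le1/3$ for all $j$ and all $Q$ with $\mathrm{KL}(Q\|P)\le r$.
- **(A2)** $\theta_j(Q)\le1/3$ for all $j$ and all $Q$ with $\chi^2(Q\|P)\le r$.

Both concern only i.i.d. samples and one feature at a time. Since $\mathrm{KL}\le\chi^2$, (A1) implies (A2). By Pinsker's inequality, every selector with $\max_j\theta_j(P)\le1/4$ satisfies (A1) with $r=1/(72m)$.

Distribution-free guarantees give much larger radii. Suppose that each feature has an importance score that is 1-Lipschitz in total variation. Suppose also that under every law, $m$ observations estimate the score within $\epsilon\le1/4$ with probability $2/3$. If the scores at $P$ vanish off $S$ and exceed $4\epsilon$ on $S$, then thresholding at $2\epsilon$ satisfies (A1) with $r=2\epsilon^2$, however large $m$ is.

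Assumption (A2) is suited to methods that are sensitive to outliers. On its neighborhood, $Q(E)\le\sqrt{2P(E)}$ for every event $E$, so sub-Gaussian tails remain sub-Gaussian.

### 3.2 Overlapping Subsamples Have a Quadratic Error Exponent

Put

$$\kappa(n,m)=\binom{n-m+2}{2}\Big/\binom m2\ \ge\ (n/m-1)^2 .$$

**Theorem 1.**

**(a) Tail bound.** *Let $2\le m\le n$ and $0<r\le\infty$. Suppose that $\theta(Q)\le\alpha$ whenever $\mathrm{KL}(Q\|P)\le r$. Then, for $\alpha<\alpha'<\tau\le1$,*

$$\Pr(U\ge\tau)\le\exp\Big(-\min\big\{\kappa(n,m)\,\mathrm{kl}(\tau\|\alpha'),\ (\alpha'-\alpha)nr\big\}\Big).$$

**(b) Model selection.** *Assume (A1) and $n\ge C(m\sqrt k+k/r)$. Then*

$$\Pr(\hat S_{Sub}\not\subseteq S)\le p\big(e^{-k}+B_2(2/5)^{B_1}\big),$$

$$\Pr(S\not\subseteq\hat S_{Sub})\le p\big(e^{-k}+e^{-B_2(3/5)^{B_1}}\big).$$

*Moreover, a majority vote over $50k$ random subsamples returns exactly $S$ with probability at least $1-2pe^{-k}$.*

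**(c) Prediction.** *Fix a loss with values in $[0,1]$, a reference class, and $0<\epsilon\le1$. Suppose that under every law, a learner given $m$ observations has excess risk at most $\epsilon$ with probability $2/3$. Run it on $2k$ random subsamples of half the data, and keep the output with the least loss on the other half. If $n\ge C(m\sqrt k+k/\epsilon^2)$, the result has excess risk at most $2\epsilon$ with probability at least $1-3e^{-k}$.*

**Comments:**

(a) **Sharpness of the exponent.** Hoeffding's exponent is $\lfloor n/m\rfloor\,\mathrm{kl}(\tau\|\alpha)$. For $r=\infty$, part (a) gives $\kappa(n,m)\,\mathrm{kl}(\tau\|\alpha)$, and the leading constant cannot be increased. To see this, let $P$ be uniform on $K=m^2$ points, and let $h$ indicate that its arguments are distinct. Maclaurin's inequality gives $\theta(Q)\le\alpha=\prod_{i<m}(1-i/K)$ for all $Q$. If $m\ll n\ll m^2$, then

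$$-\log\Pr(U=1)\sim n^2/(2K)\sim\kappa(n,m)\log(1/\alpha).$$

(b) **Control of false positives and false negatives.** Part (b) bounds the two errors separately and exhibits the opposing effects of $B_1$ and $B_2$ observed in [6]. Both bounds are at most $2pe^{-k}$ for a suitable $B_1=O(k)$ and $B_2=\lceil k(5/3)^{B_1}\rceil$. Exact recovery of all $p$ features therefore multiplies $m$ by $\sqrt{\log p}$, where disjoint blocks multiply it by $\log p$.

(c) **Confidence boosting.** Part (c) replaces the term $m\log(1/\delta)$ of the standard reduction [10, 22] by $m\sqrt{\log(1/\delta)}$. It needs no stability assumption and no convexity. It calls the learner $O(\log(1/\delta))$ times and returns one of its outputs, so efficiency, properness and sparsity are preserved.

### 3.3 $UoI_{Trim}$ Gives Confidence and Robustness from a Fragile Selector

**Theorem 2.** *Suppose that one of the following holds.*

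**(a) Entropy neighborhood.** *Assumption (A1) holds and $n\ge C(m\sqrt k+k/r)$.*

**(b) $\chi^2$ neighborhood.** *Assumption (A2) holds and $n\ge C\big(m\sqrt{k\log^3(ek)}+k/r\big)$.*

*Then, with probability at least $1-pe^{-k}$, $UoI_{Trim}$ returns exactly $S$ on the sample and on every data set that differs from it in at most $k$ positions.*

**Comments:**

(a) **Majority voting is not enough.** Let $P(E)=1/(50m^2)$, and let $A$ err exactly when its input meets $E$. Then (A2) holds with $r=1$. Suppose that $m$ divides $n$. If $n/m$ observations lie in $E$, a subsample avoids $E$ with probability at most $1/e$, so the vote is wrong. Thus $n/m$ corruptions defeat the vote. Even on clean data it fails with probability at least $(100m)^{-n/m}$. For the same selector and $m\ll n\le m^2$, Theorem 2 gives both an error exponent and a corruption budget of order $(n/m)^2/\log^3(n/m)$.

(b) **Testing.** On $K$ points, the test of [1] separates laws within $\chi^2$ divergence $c\epsilon^2$ of uniform from laws at total variation distance at least $\epsilon/2$, using $O(\sqrt K/\epsilon^2)$ observations. Theorem 2 then recovers the optimal high-confidence bound for uniformity testing, $(\sqrt{K\log(1/\delta)}+\log(1/\delta))/\epsilon^2$ [9], up to a factor $(\log\log(1/\delta))^{3/2}$. It does so without examining the test.

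(c) **Privacy.** Take $p=1$, $\varepsilon\le1$ and $k=\lceil3/\varepsilon\rceil$. Let $d$ be the least number of replacements that changes the output of $UoI_{Trim}$. The statistic $\pm(d-1/2)$, signed by that output, changes by at most one when an observation is replaced. Adding Laplace noise of scale $1/\varepsilon$ and reporting the sign is therefore $\varepsilon$-differentially private. By Theorem 2 its error is at most $e^{-k}+e^{-\varepsilon k}/2<1/10$. Under (A2), private testing thus needs $\tilde O(m/\sqrt\varepsilon+1/(r\varepsilon))$ observations, compared with $O(m/\varepsilon)$ for subsample-and-aggregate [18].

### 3.4 No Method Improves on the Square-Root Law

The lower bounds apply to all procedures, including those that know the model and ignore the base selector. Call a family of laws $P$ with targets $S(P)$ *$(m,r)$-solvable* if a single selector satisfies (A1) at every member.

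**Theorem 3.** *Let $m\ge1500$ and $1/m\le r\le1/32$.*

**(a) Confidence.** *Let $p\ge1$, $0<\delta\le1/100$ and $k=\log(p/\delta)$. There is an $(m,r)$-solvable family on which recovering $S(P)$ with probability $1-\delta$ requires $n\ge c(m\sqrt k+k/r)$.*

**(b) Corruption.** *For every integer $k\ge1$, there is an $(m,r)$-solvable family with $p=1$ on which success with probability $2/3$ against $k$ adversarial replacements requires $n\ge c(m\sqrt k+k/r)$.*

## 4 Discussion

The two terms of the square-root law correspond to two ways in which a sample can mislead. It can resemble a typical sample from a different law, and ruling this out costs $k/r$ observations. It can also contain patterns that are atypical for every nearby i.i.d. law, such as a shortage of coincidences. Such a pattern involves at least two observations, and a given pair enters a subsample with probability about $(m/n)^2$. This is the source of the term $m\sqrt k$.

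Several limitations remain. We do not know whether the logarithm in Theorem 2(b) is necessary. The vote and the learner in Theorem 1 are efficient, but $UoI_{Trim}$ as defined takes exponential time. Theorem 3 is a worst-case statement, and methods tailored to a model can do better. Finally, the results concern unions and intersections of a general selector. They do not analyze the cross-validated choice of penalty in the $UoI_{Lasso}$ algorithm of [6].

## A Additional Material

Section A.1 fixes notation. Sections A.2 and A.3 reduce Theorems 1 and 2 to three lemmas, which are proved in Sections A.4–A.6. Section A.7 proves Theorem 3.

### A.1 Notation

Integrals are with respect to $P$, and $\|\cdot\|$ is the $L^2(P)$ norm. For a probability density $\lambda$, we write $\theta(\lambda)=\theta(\lambda P)$ and

$$\mathrm{Ent}(\lambda)=\mathrm{KL}(\lambda P\|P)=\int\varphi(\lambda),\qquad \varphi(x)=x\log x-x+1\ge0 .$$

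Random functions are jointly measurable in the randomness and in $z$. Mutual information is denoted by $\mathrm I(\cdot\,;\cdot)$.

We use the chain rule, data processing and joint convexity for relative entropy, as well as Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the Donsker–Varadhan inequality: for $F\ge0$,

$$\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^F .$$

### A.2 Proof of Theorem 1

The proof rests on a de Finetti theorem for laws that are close in entropy to a product.

**Lemma 1.** *Let $2\le m\le N$, and let $W=(W_1,\dots,W_N)$ be exchangeable with $\mathrm{KL}(\mathrm{law}(W)\|P^N)\le x<\infty$. Let $\lambda_j$ be the conditional density of $W_{j+1}$ given $W_{\le j}$. There is an independent random index $J\in\{0,\dots,N-m\}$ such that $\lambda=\lambda_J$ satisfies*

$$\mathbb E\,\mathrm{Ent}(\lambda)\le\frac xN,\qquad \mathrm{KL}\big(\mathrm{law}(W_{\le m})\,\big\|\,\mathbb E(\lambda P)^m\big)\le\frac{x}{\kappa(N,m)} .$$

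*Part (a).* Write $\Pr(U\ge\tau)=e^{-x}$. We may assume $x<(\alpha'-\alpha)nr$. Let $W$ be the sample conditioned on $U\ge\tau$. It is exchangeable, its relative entropy from $P^n$ is $x$, and $\mathbb Eh(W_{\le m})\ge\tau$.

Apply Lemma 1 with $N=n$. By Markov's inequality,

$$\mathbb E\theta(\lambda)\le\alpha+x/(nr)\le\alpha' .$$

Data processing through the channel $z\mapsto\mathrm{Bernoulli}(h(z))$ now gives $\mathrm{kl}(\tau\|\alpha')\le x/\kappa(n,m)$.

*Part (b).* Take $\alpha=1/3$, $\alpha'=11/30$ and $\tau=2/5$ in part (a). For $C$ large, this gives

$$\Pr(U\ge2/5)\le e^{-k}. \tag{1}$$

Fix $j$, and fix data for which the kernel $h_j$ has $U<2/5$. Feature $j$ enters $\hat S_{Sub}$ with probability $1-(1-\pi_j^{B_1})^{B_2}$, where $\pi_j=\pi_j([n])$. If $j\notin S$, this is at most $B_2(2/5)^{B_1}$. If $j\in S$, its complement is at most $\exp(-B_2(3/5)^{B_1})$. By Hoeffding's inequality, a vote over $50k$ subsamples errs on $j$ with probability at most $e^{-k}$. Summing over $j$ proves the claims.

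*Part (c).* Let $h(z)$ be the probability that the learner's output on $z$ has excess risk above $3\epsilon/2$ under $P$. If $\mathrm{KL}(Q\|P)\le\epsilon^2/8$, then every risk differs by at most $\epsilon/4$ between $P$ and $Q$. Hence $\theta(Q)\le1/3$.

Apply (1) to the first $\lfloor n/2\rfloor$ observations. Some output has excess risk at most $3\epsilon/2$, except with probability $e^{-k}+(2/5)^{2k}\le2e^{-k}$. The remaining observations estimate all $2k$ risks within $\epsilon/4$, except with probability $4ke^{-n\epsilon^2/16}\le e^{-k}$. The chosen output then has excess risk at most $2\epsilon$. ∎

### A.3 Proof of Theorem 2

Fix a kernel $h$. Call the sample *repairable* if there is a set $T$ with $|T|\le2k$ such that

$$U_I<1/2\quad\text{for every } I\subseteq[n]\setminus T\text{ with }|I|\ge n-6k .$$

Call a random function $s\ge0$ *$N$-diffuse* if, for every fixed measurable $g\ge0$,

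$$\mathbb E\exp\Big(N\int gs\Big)\le2\exp\Big(10N\int(e^g-1)\Big). \tag{2}$$

A diffuse function may have tall spikes, but their locations must be hard to predict. The property passes to smaller nonnegative functions. By Jensen's inequality, it also passes to conditional expectations.

The proof uses two lemmas. The first turns frequent failure into a diffuse density on which the selector performs badly. The second shows that (A2) rules out such a density.

**Lemma 2.** *Let $N=\lfloor n/4\rfloor\ge2m$ and $n\ge24k$. Suppose that the sample is not repairable with probability greater than $e^{-k}$. Then there is an $N$-diffuse random density $\lambda$ with*

$$\mathbb E\,\mathrm{Ent}(\lambda)\le14k/N,\qquad\mathbb E\theta(\lambda)\ge1/2-6m\sqrt k/N .$$

**Lemma 3.** *Suppose that $\theta(Q)\le1/3$ whenever $\chi^2(Q\|P)\le r$, where $0<r\le1$. Let $\lambda$ be an $N$-diffuse random density with $\mathbb E\,\mathrm{Ent}(\lambda)\le14k/N$. If $N\ge C\big(m\sqrt{k\log^3(ek)}+k/r\big)$, then $\mathbb E\theta(\lambda)\le0.45$.*

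Take $h=h_j$, and suppose that the sample is not repairable with probability greater than $e^{-k}$. For $C$ large, Lemma 2 gives $\mathbb E\theta(\lambda)\ge0.49$. In case (a), this contradicts the Markov bound $\mathbb E\theta(\lambda)\le1/3+14k/(Nr)$. In case (b), it contradicts Lemma 3.

Thus, with probability at least $1-pe^{-k}$, each feature $j$ has a repairing set $T_j$. Let $D$ be the set of corrupted positions, so that $|T_j\cup D|\le3k$. Whenever a deleted set contains $T_j\cup D$ and has size at most $6k$, the vote uses only clean data and is correct about $j$.

- If $j\in S$, the term $T=T_j\cup D$ of the union contains $j$.
- If $j\notin S$, then for every $T$, the choice $T'=T_j\cup D$ removes $j$ from the intersection.

Hence $\hat S_{Trim}=S$. ∎

### A.4 Proof of Lemma 1

Put $a_j=\mathbb E\,\mathrm{Ent}(\lambda_j)$ for $0\le j<N$. The chain rule gives $\sum_ja_j\le x$. By exchangeability, $\lambda_j$ is the conditional density of every $W_i$ with $i>j$. Therefore $\lambda_j=\mathbb E[\lambda_{j+1}\mid W_{\le j}]$, and Jensen's inequality gives $b_j:=a_{j+1}-a_j\ge0$. In these terms,

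$$\sum_{l=0}^{N-2}(N-1-l)\,b_l\le\sum_ja_j\le x. \tag{3}$$

For $0\le j\le N-m$, let $C_j$ be the expected relative entropy from $(\lambda_jP)^m$ of the conditional law of $(W_{j+1},\dots,W_{j+m})$ given $W_{\le j}$. The chain rule gives

$$C_j=\sum_{i=0}^{m-1}(a_{j+i}-a_j)=\sum_{i=0}^{m-2}(m-1-i)\,b_{j+i}. \tag{4}$$

Choose $J$ with probabilities proportional to $w_j=N-m+1-j$. These weights sum to $\binom{N-m+2}2$. If $l=j+i$ and $i\le m-2$, then $w_j\le N-1-l$. By (3) and (4),

$$\sum_jw_jC_j\le\binom m2x .$$

So $\mathbb EC_J\le x/\kappa(N,m)$. Exchangeability and joint convexity give the second claim.

For the first claim, $J$ is stochastically smaller than a uniform index in $\{0,\dots,N-1\}$, and $a_j$ is nondecreasing. Hence $\mathbb Ea_J\le x/N$. ∎

### A.5 Proof of Lemma 2

Let $Z$ be the sample conditioned on not being repairable. Its density with respect to $P^n$ is at most $e^k$. Let $f_i$ be the conditional density of $Z_i$ given $Z_{<i}$.

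*Step 1: marking the surprising observations.* Using independent coins, put each index $i$ in a set $T$ with probability $(1-2/f_i(Z_i))_+$. Since $(x-2)_+\le\varphi(x)$,

$$\mathbb E|T|=\sum_i\mathbb E\int(f_i-2)_+\le\sum_i\mathbb E\,\mathrm{Ent}(f_i)\le k .$$

Given the earlier observations and coins, an unmarked $Z_i$ has sub-density $\min(f_i,2)$. Conditioning successively therefore gives, for $g\ge0$,

$$\mathbb E\exp\Big(\sum_{i\notin T}g(Z_i)\Big)\le\Big(1+2\int(e^g-1)\Big)^n\le\exp\Big(2n\int(e^g-1)\Big). \tag{5}$$

From now on, condition also on $|T|\le2k$, which has probability at least $1/2$. This at most doubles the density bound and the bound (5).

*Step 2: sampling from a bad subset.* The sample is not repairable, so there is a set $I$ disjoint from $T$ with $|I|\ge n-6k$ and $U_I\ge1/2$. Take the first such set in a fixed ordering. Let $W_1,\dots,W_{2N}$ be the observations at indices drawn from $I$ uniformly without replacement. Then $W$ is exchangeable and $\mathbb Eh(W_{\le m})\ge1/2$.

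Summing over all possible lists of indices shows that the density of $W$ with respect to $P^{2N}$ is at most

$$2e^k\prod_{i=0}^{2N-1}\frac{n-i}{n-6k-i}\le2e^k\exp\Big(2N\cdot\frac{6k}{n/4}\Big)\le e^{14k}.$$

*Step 3: pinning.* Apply Lemma 1 to $W_{\le N}$ with $x=14k$. Since $\kappa(N,m)\ge N^2/(4m^2)$, Pinsker's inequality gives both inequalities in the statement.

Given $(J,W_{\le J})$, each of $W_{N+1},\dots,W_{2N}$ has density $\lambda$. Thus

$$N\int g\lambda=\mathbb E\Big[\sum_{i>N}g(W_i)\ \Big|\ J,W_{\le J}\Big].$$

The sum on the right is at most $\sum_{i\notin T}g(Z_i)$. Jensen's inequality, the doubled bound (5), and $n\le5N$ now give (2). ∎

### A.6 Proof of Lemma 3

We replace the spikes of $\lambda$ by their posterior mean given a short auxiliary sample, and repeat. The following lemma, proved at the end of this section, shows that such a replacement is hard to detect.

**Lemma 4.** *Let $\mu,\nu$ be probability measures depending on a random element $\omega$. Suppose that $\mathbb E\,\mathrm{KL}(\mu\|\mu_0)\le D_1$ and $\mathbb E\,\mathrm{KL}(\nu\|\nu_0)\le D_2$ for fixed $\mu_0,\nu_0$. Given $\omega$, draw $V_1,V_2,\dots$ i.i.d. from $\nu$. Let $J$ be independent and uniform on $\{0,\dots,H-1\}$. Put $V=(J,V_{\le J})$ and $\bar\nu=\mathbb E[\nu\mid V]$. Then $\mathrm I(\omega;V)\le HD_2$, and for every $\ell\ge1$,*

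$$\mathrm{KL}\Big(\mathbb E\big(\tfrac{\mu+\nu}2\big)^\ell\ \Big\|\ \mathbb E\big(\tfrac{\mu+\bar\nu}2\big)^\ell\Big)\le\frac{\ell^2(D_1+D_2)}H .$$

In the proof of Lemma 3, $C_1,C_2,\dots$ are absolute constants that do not depend on $C$. Put

$$\rho=m/N,\quad\gamma=1/k,\quad\Lambda=10e^2,\quad L=\log(20ek),$$

$$R=\lceil\log_4k\rceil,\quad M=2R+4,\quad\ell=4mM .$$

*Step 1: unnormalized densities.* Add a blank symbol to $\mathcal Z$. For $f\ge0$ with $\int f\le M$, let $\mu_f$ have density $f/M$ on $\mathcal Z$ and put its remaining mass on the blank. Draw $\ell$ points from $\mu_f$ and apply $h$ to the first $m$ non-blank ones, returning $0$ if there are fewer than $m$. Let $\Theta(f)$ be the expected result. Then

$$\Theta(f)=\Pr(B\ge m)\;\theta\Big(f\Big/\!\int f\Big),\qquad B\sim\mathrm{Binomial}\Big(\ell,\frac1M\int f\Big). \tag{6}$$

If $\int f\ge1$, then $\Pr(B<m)\le4^{m-1}\mathbb E4^{-B}\le4^{m-1}e^{-3m}<0.05$.

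By convexity, the relative entropy of $\lambda P$ from $\frac{\lambda+\gamma}{1+\gamma}P$ is at most $\gamma\,\mathrm{Ent}(\lambda)$. Pinsker's inequality for $m$ observations gives

$$\mathbb E\theta(\lambda)\le\mathbb E\Theta(\lambda+\gamma)+0.05+\sqrt{7\rho}. \tag{7}$$

*Step 2: separating the spikes.* For $0\le i\le R$, we construct random functions $\psi_i,s_i\ge0$ with the following properties.

1. The function $s_i$ is $N$-diffuse and takes values in $\{0\}\cup(\Lambda,\infty)$. Also $\int s_i\le1$ and $\int\psi_i\le i+1$.
2. The quantity $\mathcal E_i:=N\,\mathbb E\int s_i\log(s_i/10)$ satisfies $\mathcal E_i\le14k4^{-i}+2\le22k4^{-i}$.
3. $\mathbb E\|\psi_i-1\|^2\le C_1k/N$.

Since $\log(\Lambda/10)=2$, property 1 implies

$$N\,\mathbb E\int s_i\le\mathcal E_i/2. \tag{8}$$

Start with $s_0=\lambda\mathbf 1\{\lambda>\Lambda\}$ and $\psi_0=\lambda-s_0$. For $x>\Lambda$ we have $1\le x\log(x/10)\le\varphi(x)$. For $x\le\Lambda$ we have $(x-1)^2\le2\Lambda\varphi(x)$. Therefore $\mathcal E_0\le14k$ and $\mathbb E\|\psi_0-1\|^2\le28\Lambda k/N$.

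*Step 3: one round of replacement.* Given $(\psi_i,s_i)$ with $i<R$, let $\omega$ collect all the randomness used so far. Apply Lemma 4 with

$$\mu=\mu_{2\psi_i},\qquad\nu=\mu_{2(\gamma+s_i)},\qquad H=\lfloor MN/(16L)\rfloor\ge MN/(32L).$$

The reference measures are the $\mu_f$ for the constant functions $f=2$ and $f=2\gamma$, respectively. Note that $(\mu+\nu)/2=\mu_{\psi_i+\gamma+s_i}$.

For the first measure, $\mathrm{KL}\le\chi^2$ and $M\ge4$ allow us to take

$$D_1=\frac4M\,\mathbb E\|\psi_i-1\|^2 .$$

For the second, the blank contributes a nonpositive term to the relative entropy. For $s>\Lambda$,

$$(\gamma+s)\log(1+s/\gamma)\le s\big(1+\log(2sk)\big)=s\big(\log(s/10)+L\big)\le Ls\log(s/10).$$

The last step holds because both summands are at least $2$. So we may take

$$D_2=\frac{2L\mathcal E_i}{MN},\qquad\text{which gives}\quad\mathrm I(\omega;V)\le\mathcal E_i/8 .$$

Now put

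$$\bar s=\mathbb E[s_i\mid V],\qquad s_{i+1}=\bar s\,\mathbf 1\{\bar s>\Lambda\},\qquad\psi_{i+1}=\psi_i+\bar s-s_{i+1}.$$

Property 1 is inherited.

To prove property 2, fix the value of $V$, and let $g=\log(\bar s/10)\,\mathbf 1\{\bar s>\Lambda\}$. Apply the Donsker–Varadhan inequality to $F=N\int gs_i$, comparing the conditional and unconditional laws of $\omega$. Use (2) for $s_i$, together with $10(e^g-1)\le s_{i+1}$. Averaging over $V$ gives

$$\mathcal E_{i+1}\le\mathrm I(\omega;V)+\log2+N\,\mathbb E\int s_{i+1}.$$

The right side is finite. By (8), its last term is at most $\mathcal E_{i+1}/2$. Hence

$$\mathcal E_{i+1}\le\mathcal E_i/4+3/2,$$

which proves property 2.

For property 3, note that $0\le\psi_{i+1}-\psi_i\le\min(\bar s,\Lambda)$. So

$$\mathbb E\|\psi_{i+1}-\psi_i\|^2\le\Lambda\,\mathbb E\int s_i\le11\Lambda k4^{-i}/N .$$

The square roots of these bounds form a geometric series. Minkowski's inequality therefore gives property 3, with $C_1$ independent of $i$.

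*Step 4: summing the errors.* In round $i$ we have $(\mu+\bar\nu)/2=\mu_{\psi_{i+1}+\gamma+s_{i+1}}$. By properties 2 and 3, the relative entropy bound of Lemma 4 is at most $C_2\rho^2kL(1+L4^{-i})$. By Pinsker's inequality and $R\le L$, the total change in $\mathbb E\Theta(\psi_i+\gamma+s_i)$ over all rounds is at most $C_3\rho\sqrt{kL^3}$.

At the end, $\mathcal E_R\le16$. By (8), dropping $s_R$ changes the expectation by at most $(\ell/M)\,\mathbb E\int s_R\le32\rho$.

Let $f=\psi_R+\gamma$. If $\|\psi_R-1\|^2\le r/4$, then $\int f\ge1/2$. The law with density $f/\!\int f$ then has $\chi^2$ divergence from $P$ equal to

$$\mathrm{Var}_P(f)\Big/\Big(\int f\Big)^2\le r .$$

In that case $\Theta(f)\le1/3$ by (6). Property 3 and Markov's inequality give $\mathbb E\Theta(f)\le1/3+4C_1k/(Nr)$. Combining these bounds with (7),

$$\mathbb E\theta(\lambda)\le\frac13+0.05+\frac{4C_1k}{Nr}+C_3\rho\sqrt{kL^3}+32\rho+\sqrt{7\rho}.$$

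This is at most $0.45$ when $C$ is large enough. ∎

**Proof of Lemma 4.** For fixed $j$,

$$\mathrm I(\omega;V_{\le j})\le\mathbb E\,\mathrm{KL}(\nu^j\|\nu_0^j)\le jD_2 .$$

Averaging over $J$ proves the first claim.

Given $\omega$, draw $X\sim\mu^\ell$ independently of the $V_i$. Put $Y=(V_{J+1},\dots,V_{J+\ell})$. Given $(\omega,X,V)$, draw $Y'\sim\bar\nu^\ell$. Interleaving $X$ with $Y$ by independent fair coins produces the first law in the statement, and interleaving $X$ with $Y'$ produces the second. By data processing, it suffices to compare $(X,V,Y)$ with $(X,V,Y')$.

Define

$$g_j=\mathrm I(X;V_{\le j}),\qquad a_j=\mathbb E\,\mathrm{KL}\big(\mathbb E[\nu\mid V_{\le j}]\,\big\|\,\nu_0\big).$$

Both sequences are nonnegative and nondecreasing. They satisfy $g_j\le\mathrm I(X;\omega)\le\ell D_1$ and $a_j\le D_2$. Given $J=j$, the chain rule and the calculation in (4) show that the relative entropy of interest equals

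$$\mathrm I(X;Y\mid V_{\le j})+\sum_{i=0}^{\ell-1}(a_{j+i}-a_j)\le(g_{j+\ell}-g_j)+\ell\,(a_{j+\ell}-a_j).$$

For a nondecreasing sequence in $[0,G]$, the increments over $\ell$ steps, summed over $0\le j<H$, total at most $\ell G$. Averaging over $j$ therefore gives $\ell^2(D_1+D_2)/H$. ∎

### A.7 Proof of Theorem 3

We give one family with $p=1$ for each term of the bound. Taking the harder of the two then proves the theorem.

*The term $k/r$.* An observation equals the target bit with probability $8r$ and is blank otherwise. The selector reports the bit if it sees it.

Let $\mathrm{KL}(Q\|P)\le r$. Then $Q$ never shows the wrong bit. It also shows the right bit with probability at least $2r$, since otherwise $\mathrm{KL}(Q\|P)\ge8r\,\varphi(1/4)>r$. The selector therefore errs with probability at most $e^{-2rm}<1/3$.

Under a uniform prior on the bit, every procedure errs with probability at least

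$$\tfrac12(1-8r)^n\ge\tfrac12e^{-16rn}. \tag{9}$$

If $8rn\le k/10$, an adversary can blank all informative observations with probability at least $0.9$. This forces an error of at least $0.45$.

*The term $m\sqrt k$.* Put $q=\lfloor m/3\rfloor\ge500$, $K=2\lfloor q^2/800\rfloor$ and $d=\lceil m\sqrt k\rceil+4$. The parameters are vectors $\beta,u_1,\dots,u_K\in\mathbb F_2^d$, and the target bit is $\beta_1$. An observation is

$$(x,y,a,b,w),\qquad y=\langle x,\beta\rangle,\qquad w=u_a+b\beta .$$

Here $x\in\mathbb F_2^d$, the color $a\in[K]$, and $b\in\{0,1\}$ are independent and uniform.

The selector splits its input into three groups of size $q$. Its candidates are the sums $w_i+w_{i'}$, with $i$ in the first group and $i'$ in the second. It picks a candidate that satisfies the most equations $y=\langle x,\cdot\rangle$ in the third group, and reports its first coordinate.

To verify (A1), let $\mathrm{KL}(Q\|P)\le1/32$, so that $Q\ll P$ and $\mathrm{TV}(Q,P)\le1/8$. Each cell $(a,b)$ has $P$-mass $1/(2K)$. At most $K/2$ cells can have $Q$-mass below $1/(4K)$. Hence we can choose $K/2$ colors for which both cells have $Q$-mass at least $1/(4K)$. Thin the observations independently so that each of these cells has probability exactly $1/(4K)$.

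Let $\Xi$ count the retained pairs $(i,i')$ that have a common chosen color, with $b_i=0$ and $b_{i'}=1$. Each such pair makes $\beta$ a candidate. A given pair is counted with probability $1/(32K)$. Two pairs sharing one index are both counted with probability $1/(128K^2)$. Chebyshev's inequality gives

$$\Pr(\Xi=0)\le32K/q^2+16/q<0.12 .$$

Under $Q$, the vector $\beta$ satisfies every equation. Any other fixed vector satisfies a fresh equation with probability at most $5/8$. The chance that some wrong candidate satisfies all $q$ equations is thus at most $q^2(5/8)^q<0.01$. So (A1) holds.

For the lower bound, take all parameters independent and uniform, and assume $n\le m\sqrt k$. Consider two independent events.

- **No color occurs with both values of $b$.** On this event, the vectors $w_i$ carry no information about $\beta$. If $n\le K/2$, its probability is at least $\prod_{i<n}(1-i/K)\ge e^{-n^2/K}$. Otherwise it is at least $2^{-n}\ge e^{-2n^2/K}$.
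- **The first basis vector lies outside the span of the $x_i$.** On this event, the responses carry no information about $\beta_1$. Its probability is at least $1-2^{n-d}\ge15/16$.

On both events, $\beta_1$ is uniform given the data. Every procedure therefore errs with probability at least

$$\tfrac14e^{-2n^2/K}. \tag{10}$$

The expected number of observations whose color is repeated is at most $n^2/K$. If $n^2/K\le k/10$, an adversary can overwrite all of them by a fixed point with probability at least $0.9$. This forces an error of at least $\frac12\cdot\frac9{10}\cdot\frac{15}{16}>\frac13$. Since $K\ge cm^2$, the two families together prove part (b).

*From one feature to $p$ features.* Take the product of $p$ independent copies of either family, one for each feature. By data processing, (A1) continues to hold. Let $\eta$ be the Bayes error for one copy. Under the product prior, the best probability of recovering all $p$ bits is $(1-\eta)^p$.

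Success with probability $1-\delta$ therefore requires $\eta\le2\delta/p=2e^{-k}$. Since $k\ge\log100>2\log8$, the bounds (9) and (10) force $16rn\ge k/2$ and $2n^2/K\ge k/2$, respectively. This proves part (a). ∎
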